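# The Cost of an Unknown Decay Rate in Kernel-Based Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel-based system identification, unknown hyperparameters can be accounted for by scaling the largest posterior standard deviation over a rectangle of hyperparameters. The known scaling factor grows with the norm of the data, and is replaced by a Gaussian quantile in practice. We determine how large the factor must be for the best estimator, in the worst case over inputs and over rectangles fixed before the experiment. For an impulse response of length $n$ and a fixed confidence level above $1/2$, its order is $(n/\ln n)^{1/2}$ for the tuned/correlated kernel and $(n/\ln n)^{3/2}$ for the stable spline kernel. The lower bounds use a zero-mean periodic input that hides the decay rate. The upper bounds follow from new uniform posterior covariance bounds. For the stable spline kernel with a bounded scale hyperparameter, we also show that the data-dependent term of the known factor cannot in general be reduced more than fourfold.

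## I. Introduction

Kernel-based identification models an impulse response as a Gaussian vector whose covariance encodes smoothness and exponential decay [2], [3]. When the scale and the decay rate of the kernel are known, the posterior variances give exact error bounds. In applications, these two hyperparameters have to be estimated.

Yin and Smith [1], building on [4], address this by maximizing the posterior variance over a rectangle of hyperparameters. They prove that the resulting standard deviation bounds the error once it is multiplied by a factor that grows with the norm of the data. Their simulations keep only the Gaussian quantile in this factor. They leave two questions open: whether the factor can be improved, and whether their uniform covariance bound for diagonal (DI) and tuned/correlated (TC) kernels extends to other kernels, such as the stable spline (SS) kernel.

Further upper bounds for misspecified Gaussian processes are given in [5], [6]. In the other direction, the posterior variance is known to understate the error after hyperparameter learning [7], [8], although the effect vanishes asymptotically under a contiguity condition [9]. These works do not determine whether *maximizing* the variance over the hyperparameters repairs the deficit. If the prior covariances form a convex compact set, it does: a saddle point argument identifies the largest posterior variance with the minimax mean squared error [10]. However, kernels indexed by a decay rate do not form a convex set.

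In this work, we show that the remaining deficit is unbounded for TC and SS kernels, and we find its order. The following results concern the least favorable input, a confidence level above $1/2$, and arbitrary estimators.

1. For rectangles fixed in advance, the smallest factor that always suffices has order $(n/\ln n)^{1/2}$ for TC and $(n/\ln n)^{3/2}$ for SS. The bounds are explicit for every $n\ge4$.
2. If the time constant is known in advance up to a ratio $r$, the order for TC, in the worst case over $n$, is $\sqrt r$. The variance inflation $e^{r-1}$ of [1] is thus reduced to $r$, and no estimator improves this order. A uniform covariance bound for SS is obtained as well.
3. For SS with a bounded scale, the coefficient $2$ of the data-dependent term in [1] cannot be replaced by any number below $1/2$ if the bound is to hold for all $n$ and all hyperpriors.

*Notation.* The positive semidefinite order is denoted by $\preceq$, and $\|x\|_S^2=x^\top Sx$. The vector of ones is $\mathbf 1$, and $\mathbf e_0=[1\ 0\ \dots\ 0]^\top$. A standard Gaussian variable exceeds $\mu_\delta$ in absolute value with probability $\delta$. The length of an interval $I$ is $|I|$, and $0^0=1$.

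## II. Kernel-Based Error Bounds

### A. Problem Statement

The data are generated by
$$
y_t=\sum_{l=0}^{n-1}g_lu_{t-l}+v_t,\qquad t=1,\dots,N,
$$
or $\mathbf y=\Phi\mathbf g+\mathbf v$, with $n\ge4$. As in [1], the input is deterministic, $u_t=0$ for $t\le0$, and $\Phi$ has full column rank. The noise $\mathbf v\sim\mathcal N(0,\sigma^2\mathbb I)$ has known variance and is independent of $\mathbf g\sim\mathcal N(0,K(\eta))$.

Here $\eta=(c,\lambda)$ and $K(\eta)=cK_\lambda$, with $c\ge0$ and $0\le\lambda\le1$. For $0\le i\le j\le n-1$, the entries of the symmetric matrix $K_\lambda$ are
$$
\text{DI: }\lambda^j1_{\{i=j\}},\qquad
\text{TC: }\lambda^j,\qquad
\text{SS: }\lambda^{2j}\Big(\frac{\lambda^i}2-\frac{\lambda^j}6\Big).
$$
We set $(p,C)=(1,1)$ for TC and $(p,C)=(3,17)$ for SS. Indices start from zero, as in [1, Sec. II]. Starting from one, as in the appendix of [1], replaces $c$ by $c\lambda^p$ and changes which sets of kernels are rectangles.

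### B. Worst-Case Posterior Variances

With $Q(\eta)=K(\eta)\Phi^\top(\Phi K(\eta)\Phi^\top+\sigma^2\mathbb I)^{-1}$, the posterior mean and covariance are
$$
\hat{\mathbf g}(\eta)=Q(\eta)\mathbf y,\qquad \Sigma(\eta)=(\mathbb I-Q(\eta)\Phi)K(\eta).
$$
For a rectangle $B=[c_1,c_2]\times[\lambda_1,\lambda_2]$ with $c_2,\lambda_2>0$, define
$$
\sigma_l^2=\max_{\eta\in B}\Sigma_{l,l}(\eta).
$$
Suppose that $\eta$ has a hyperprior, and that $B$ has posterior probability $1-\delta'$ and contains the estimate $\hat\eta$. Then [1, Thm. 1] states that
$$
|\hat g_l(\hat\eta)-g_l|\le\Big(\mu_\delta+\frac2\sigma\|\mathbf y\|_S\Big)\sigma_l,\qquad S=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top,\tag{1}
$$
with probability at least $(1-\delta)(1-\delta')$.

### C. The Best Achievable Bound

Fix $B$ and $0<\delta<1/2$. Let $w_l$ be the infimum of all $w$ for which some measurable estimator $\tilde g_l(\mathbf y)$ satisfies
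$$
\mathbb P_\eta\big(|\tilde g_l-g_l|\le w\big)\ge1-\delta\qquad\text{for all }\eta\in B.
$$
Revealing $\eta$ to the estimator shows that $w_l\ge\mu_\delta\sigma_l$. The excess of $w_l/\sigma_l$ over $\mu_\delta$ is therefore the cost of not knowing $\eta$. Define
$$
\Gamma_n=\sup\,w_l/\sigma_l,
$$
where the supremum is over record lengths, inputs, noise variances, rectangles and indices $l$.

## III. Error Bounds with an Unknown Decay Rate

### A. An Input That Hides the Decay Rate

The lower bounds use Le Cam's two-point method, whose application to confidence intervals is standard [11]. We need it in the following form.

**Lemma 1.** *Let $\mathbf g^a,\mathbf g^b$ be jointly distributed impulse responses with outputs $\mathbf y^a,\mathbf y^b$, and let*
$$
\varepsilon=\mathbb E\min\{1,\|\Phi(\mathbf g^a-\mathbf g^b)\|_2/\sigma\}.
$$
*Every data-dependent interval $I(\cdot)$ satisfies*
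$$
\mathbb P\big(g_l^a\in I(\mathbf y^a)\big)+\mathbb P\big(g_l^b\in I(\mathbf y^b)\big)
\le1+\varepsilon+\mathbb P\big(|g_l^a-g_l^b|\le|I(\mathbf y^a)|\big).\tag{2}
$$

*Proof.* Given $(\mathbf g^a,\mathbf g^b)$, the two output distributions have total variation distance at most $\min\{1,\|\Phi(\mathbf g^a-\mathbf g^b)\|_2/\sigma\}$. Couple them so that $\mathbb P(\mathbf y^a\ne\mathbf y^b)\le\varepsilon$. If the outputs agree and both coefficients are covered, the event on the right of (2) occurs. The sum of two probabilities is at most one plus the probability of the intersection. ∎

For a period $P$, define the zero-mean pulse train
$$
\pi_t=1_{\{t\equiv1\ (\mathrm{mod}\ P)\}}-1/P.\tag{3}
$$
This is a flat-spectrum multisine without a constant component. Given $s>0$ and an integer $R\ge1$, consider the experiment
$$
P=n-1,\qquad N=(R+1)P,\qquad\sigma=1,\qquad u_t=\frac{\pi_t}{s\sqrt R}\quad(1\le t\le N).\tag{4}
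$$
Since $u_1\ne0$ and $N\ge n$, $\Phi$ has full column rank.

Average the last $R$ periods of the output and multiply by $s\sqrt R$. This gives
$$
\begin{aligned}
Y_0&=g_0+g_{n-1}-\bar g+s\zeta_0,\\
Y_j&=g_j-\bar g+s\zeta_j,\qquad j=1,\dots,n-2,
\end{aligned}\tag{5}
$$
where $\bar g=P^{-1}\sum_lg_l$ and the $\zeta_j$ are independent standard Gaussian variables.

For TC and SS, the priors at $\eta=(1,0)$ and $\eta=(1,1)$ are the distributions of
$$
\mathbf g^a=Z\mathbf e_0,\qquad\mathbf g^b=Z\mathbf 1,\qquad Z\sim\mathcal N(0,1/p).\tag{6}
$$
The $t$-th entry of $\Phi(\mathbf 1-\mathbf e_0)$ is $\sum_{l=1}^Pu_{t-l}$. It vanishes for $t>P$, and has magnitude at most $1/(s\sqrt R)$ otherwise. Hence, in Lemma 1,
$$
\varepsilon\le s^{-1}\sqrt{P/R},\qquad g_l^b-g_l^a=Z\quad(l\ge1).\tag{7}
$$

For large $R$, the data cannot distinguish the fastest decay from the slowest. Yet for large $n$ and small $s$, the coefficient $g_{n-1}$ is easy to estimate for *every known* $\lambda$. It is close to $0$ if the decay is fast, and close to $Y_0-Y_1$ if the decay is slow. The two regimes meet at the unique $\lambda_\star\in(0,1)$ satisfying
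$$
\lambda_\star^{\,n-1}=1-\lambda_\star=:1/\kappa_n.\tag{8}
$$
Taking logarithms gives $\kappa_n\ln\kappa_n\sim n$, so $\kappa_n\sim n/\ln n$. The same number governs the upper bound for arbitrary inputs.

### B. Uniform Posterior Covariance Bounds

Let $\rho(r)=r$ for TC and $\rho(r)=r(3r-2)^2$ for SS.

**Lemma 2.** *For TC and SS kernels and $0\le\lambda\le\nu\le1$:*

*(a) $K_\lambda\preceq\rho(\ln\lambda/\ln\nu)K_\nu$ if $\lambda>0$ and $\nu<1$;*

*(b) $K_\lambda\preceq C(1-\nu)^{-p}K_\nu$ if $\nu<1$;*

*(c) $K_\nu\preceq C\lambda^{-p(n-1)}K_\lambda$ if $\lambda>0$.*

*Proof.* See Appendix I. ∎

In the present indexing, [1, Lemma 1] provides (a) for TC with $e^{r-1}$ in place of $\rho(r)=r$.

**Theorem 1.** *For a TC or SS kernel and a fixed rectangle $B$, choose $(\bar\lambda,\kappa)$ in either of the following ways:*

*(i) $\bar\lambda$ is the point of $[\lambda_1,\lambda_2]$ closest to $\lambda_\star$, and $\kappa=C\kappa_n^p$;*

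*(ii) $\bar\lambda=\lambda_2$ and $\kappa=\rho(\ln\lambda_1/\ln\lambda_2)$, provided that $0<\lambda_1\le\lambda_2<1$.*

*Let $\bar\eta=(\kappa c_2,\bar\lambda)$. Then, for every input and every $\eta\in B$,*
$$
\Sigma(\eta)\preceq\operatorname{cov}_\eta\big(\hat{\mathbf g}(\bar\eta)-\mathbf g\big)\preceq\Sigma(\bar\eta)\preceq\kappa\,\Sigma(c_2,\bar\lambda).\tag{9}
$$
*In particular, $w_l\le\mu_\delta\sqrt\kappa\,\sigma_l$.*

*Proof.* We first check that $K(\eta)\preceq K(\bar\eta)$ on $B$. In case (ii), this follows from Lemma 2(a), since $\rho$ is increasing on $[1,\infty)$. In case (i), if $\lambda<\bar\lambda$, then $\bar\lambda\le\lambda_\star$, and Lemma 2(b) applies. If $\lambda>\bar\lambda$, then $\bar\lambda\ge\lambda_\star$, and Lemma 2(c) applies. By (8), both constants are at most $C\kappa_n^p$.

The rest is the classical argument for conservative filter design [12]. A linear estimator $Q\mathbf y$ has error covariance
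$$
V(Q,K)=(\mathbb I-Q\Phi)K(\mathbb I-Q\Phi)^\top+\sigma^2QQ^\top.
$$
Its minimum over $Q$, in the order $\preceq$, is the posterior covariance. This gives the first inequality in (9). Monotonicity in $K$ gives the second, and $V(Q,\kappa K)\preceq\kappa V(Q,K)$ gives the third. The last claim follows because the error is zero-mean Gaussian and $(c_2,\bar\lambda)\in B$. ∎

*Remark 1.* For DI, the same proof works with $\bar\eta=(c_2,\lambda_2)$, so $\Gamma_n=\mu_\delta$. For TC and SS, the inequality $\Sigma(\eta)\preceq\Sigma(\bar\eta)$ is deterministic and also applies to the data-dependent rectangles of [1]. The error bound for $\hat{\mathbf g}(\bar\eta)$ is proved only for fixed $B$.

### C. Matching Lower Bounds

The main result shows that no estimator improves the order in Theorem 1(i).

**Theorem 2.** *For every $n\ge4$ and $0<\delta<1/2$,*
$$
\begin{aligned}
\text{TC:}&\qquad\tfrac12\,\mu_{2\delta}\,\kappa_n^{1/2}\le\Gamma_n\le\mu_\delta\,\kappa_n^{1/2},\\
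\text{SS:}&\qquad\tfrac1{\sqrt{12}}\,\mu_{2\delta}\,\kappa_n^{3/2}\le\Gamma_n\le\sqrt{17}\,\mu_\delta\,\kappa_n^{3/2}.
\end{aligned}
$$
*The lower bounds already hold for $B=\{1\}\times[0,1]$ and inputs of the form (4).*

*Proof.* The upper bounds are Theorem 1(i). For the lower bounds, take $l=n-1$. At each $\eta$, the posterior variance is at most the mean squared error of any estimator.

For TC, the estimators $0$ and $Y_0-Y_1$ have mean squared errors $\lambda^{n-1}$ and $1-\lambda+2s^2$, by (5).

For SS, the estimator $0$ has mean squared error $\lambda^{3(n-1)}/3$. With $h=1-\lambda$, direct calculation gives
$$
\operatorname{var}(g_0-2g_1+g_2)=\frac{h^3}3\big(2-h^3+3h(1-h)^2\big)\le h^3.
$$
Thus $Y_0-2Y_1+Y_2$ has mean squared error at most $(1-\lambda)^3+6s^2$.

For either kernel, use the first estimator when $\lambda\le\lambda_\star$ and the second otherwise. By (8),
$$
\sigma_{n-1}^2\le\kappa_n^{-p}+6s^2.\tag{10}
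$$

Now let $w$ be an achievable half-width. Lemma 1, applied to (6), gives
$$
\mathbb P(|Z|\le2w)\ge1-2\delta-\varepsilon.
$$
For large $R$, this implies $w_{n-1}\ge\mu_{2\delta+\varepsilon}/(2\sqrt p)$. Combine this with (7) and (10), let $R\to\infty$, and then let $s\to0$. ∎

*Remark 2.* The effect is not confined to the last coefficient. For $1\le l\le n-2$, estimate $g_l-g_{n-1}$ by $Y_l-Y_{n-2}$ for TC, and by $Y_l-2Y_{n-2}+Y_{n-3}$ for SS. Apart from noise, the error variances are at most $\lambda^{n-2}(1-\lambda)$ and $(\lambda^{n-3}(1-\lambda))^3$. These are $O(n^{-p})=o(\kappa_n^{-p})$, uniformly in $\lambda$. The lower bounds therefore hold for every $l\ge1$, up to a factor $1+o(1)$ as $n\to\infty$.

Data-dependent widths do not avoid the effect either. By (2), any interval with coverage $1-\delta$ on $B$ satisfies $|I(\mathbf y^a)|\ge|Z|$ with probability at least $1-2\delta-\varepsilon$.

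The proof above uses the extreme decay rates $0$ and $1$. The next result shows that an unbounded cost also arises for TC among lightly damped priors whose variances decay to nearly zero within the model length.

**Theorem 3.** *For the TC kernel, fix $r>1$ and $0<\delta<1/2$. Let $\Gamma^{(r)}$ be the supremum of $w_l/\sigma_l$ over all $n$, experiments, indices, and rectangles with $0<\lambda_1<\lambda_2<1$ and $\ln\lambda_1/\ln\lambda_2=r$. Then*
$$
\tfrac12\,\mu_{2\delta}\sqrt r\le\Gamma^{(r)}\le\mu_\delta\sqrt r.
$$
*The lower bound holds along a sequence with $l=0$, known scale $c=1$, $\lambda_1\to1$ and $\lambda_2^n\to0$.*

*Proof.* The upper bound is Theorem 1(ii). The lower bound is proved in Appendix II. ∎

*Remark 3.* As $r\to\infty$, a nonlinear estimator improves the upper bound to $(\frac12+o(1))\mu_\delta\sqrt r$. Only the ratio $\mu_\delta/\mu_{2\delta}$, which tends to one as $\delta\to0$, then separates the two bounds.

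To see this, let $m_0=\hat g_l(c_2,\lambda_2)$ and $m_1=\hat g_l(c_2,\lambda_2^{\sqrt r})$. By Lemma 2(a), for each $\eta\in B$, the error of $m_0$ has standard deviation at most $r^{1/2}\sigma_l$. Moreover, one of the two errors has standard deviation at most $r^{1/4}\sigma_l$. Fix $0<\tau<\delta$, and put
$$
h=\tfrac12\mu_{\delta-\tau}r^{1/2}\sigma_l,\qquad d=\mu_\tau r^{1/4}\sigma_l.
$$
With probability at least $1-\delta$, both $|m_0-g_l|\le2h$ and $\min_i|m_i-g_l|\le d$ hold. On this event, either $|m_0-g_l|\le d$, or $m_1-m_0$ has the sign of $g_l-m_0$. In both cases, $m_0+h\operatorname{sign}(m_1-m_0)$ is within $h+d$ of $g_l$. Let $r\to\infty$ and then $\tau\to0$.

### D. Necessity of the Data-Dependent Term

We now return to (1) and its Bayesian setting.

**Theorem 4.** *For the SS kernel, fix $0\le\alpha<1/2$, $\mu\ge0$, $\bar c\ge1$ and $\tau>0$. Let $B=[0,\bar c]\times[0,1]$ and $l=n-1$. For every sufficiently large $n$, there are an experiment of the form (4) and a continuous hyperprior density on $B$ under which every estimator satisfies*
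$$
\mathbb P\Big(|\tilde g_l-g_l|\le\Big(\mu+\frac\alpha\sigma\|\mathbf y\|_S\Big)\sigma_l\Big)\le\frac12+\tau.\tag{11}
$$
*The same holds if $\sigma_l$ is computed over any data-dependent subrectangle of $B$.*

*Proof.* In (4), take $s=n^{-3/4}$ and $R=n^3$. By (7), $\varepsilon\le n^{-1/4}$.

Let $J=\lceil\ln n\rceil$. Representation (12) in Appendix I gives
$$
\operatorname{var}(g_0-g_j)\le c(1-\lambda^j)^2\le cj^2(1-\lambda)^2.
$$
For $\lambda\ge\lambda_\star$, the estimator $Y_0-J^{-1}\sum_{j=1}^JY_j$ therefore has mean squared error at most
$$
\bar cJ^2\kappa_n^{-2}+(1+1/J)s^2=(1+o(1))s^2.
$$
For $\lambda\le\lambda_\star$, the estimator $0$ has mean squared error at most $\bar c\kappa_n^{-3}=o(s^2)$. Hence $\sigma_l\le(1+o(1))s$.

Consider the pair (6). Since $S$ is an orthogonal projection of rank $n$ and $\Phi\mathbf e_0$ is the input vector,
$$
\|\mathbf y^a\|_S\le|Z|\,s^{-1}\sqrt{1+1/R}+\|\mathbf v\|_S,\qquad\mathbb E\|\mathbf v\|_S^2=n.
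$$
As $s\sqrt n\to0$, the interval in (11) has length
$$
|I(\mathbf y^a)|\le2\alpha|Z|+o_{\mathbb P}(1),
$$
whichever estimator is at its center. Since $2\alpha<1$, the right side of (2) tends to one. Fix any $n$ for which it is below $1+\tau$.

It remains to replace the two hyperparameter values by a density. Write (6) as $\mathbf g^a=K(1,0)^{1/2}\boldsymbol\omega^a$ and $\mathbf g^b=K(1,1)^{1/2}\boldsymbol\omega^b$, with suitably coupled standard Gaussian vectors. Independently of these vectors, draw the hyperparameters from continuous densities on $B$ that concentrate at $(1,0)$ and $(1,1)$.

The resulting responses converge in probability to (6), so $\varepsilon$ converges by bounded convergence. The event on the right of (2) is closed in $(\mathbf g^a,\mathbf g^b,\mathbf v)$. By the portmanteau theorem, the right side of (2) is below $1+2\tau$ for sufficiently concentrated densities. Their equal mixture gives (11).

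Finally, passing to a subrectangle can only shorten the interval. ∎

*Remark 4.* With hyperparameters estimated within $B$, the bound (1) applies to this hyperprior. At confidence levels above $1/2$, the smallest generally valid coefficient of $\|\mathbf y\|_S/\sigma$ thus lies in $[1/2,2]$.

Since (11) is an average over $\eta$, every such procedure also has coverage at most $1/2+\tau$ at some fixed $\eta$ in the interior of $B$. This includes procedures that select their rectangle using a flat hyperprior on $B$. The case $\alpha=0$ covers the Gaussian quantile used in the simulations of [1].

## IV. Numerical Values

The table evaluates Theorem 2 at $\delta=0.1$, with the bounds on $\Gamma_n$ rounded outward. The Gaussian quantile is $\mu_{0.1}\approx1.645$.

| $n$ | $\kappa_n$ | $\Gamma_n$ for TC | $\Gamma_n$ for SS |
|---|---|---|---|
| 50 | 17.6 | 2.6 to 7.0 | 27 to 510 |
| 200 | 51.1 | 4.5 to 11.8 | 135 to 2500 |
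| 1000 | 191 | 8.8 to 22.8 | 970 to 18000 |

The simulations in [1] use $n=50$ and the factor $\mu_{0.1}$, for a nominal level of $0.81$. For SS under (4), with $s$ small and $R$ large, (2) and (10) show that this factor gives coverage below $0.54$ at one of the two decay rates in (6). This does not conflict with those simulations, which use white noise inputs.

For $[\lambda_1,\lambda_2]=[0.8,0.95]$, Theorem 1(ii) lowers the TC variance inflation from $e^{r-1}\approx28.5$ to $r\approx4.35$.

## V. Conclusions

For TC and SS kernels, a coefficient can be accurately estimable at every known decay rate and poorly estimable when the rate is unknown. The worst-case posterior variance does not register this ambiguity. We have determined the resulting loss up to constants, as a function of the model length for both kernels and of the range of time constants for TC. For SS with a bounded scale, the data-dependent term in (1) is necessary up to a factor of four.

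The lower bounds concern least favorable inputs and make no claim about white noise excitation. The sharp dependence on $r$ for SS is not determined here: Theorem 1 gives only the upper bound $O(r^{3/2})$.

## Appendix I. Proof of Lemma 2

*TC kernel.* Put $\xi_i=g_i-g_{i+1}$ for $i\le n-2$, and $\xi_{n-1}=g_{n-1}$. Under $K_\lambda$, these variables are independent, with variances $\lambda^i(1-\lambda)$ and $\lambda^{n-1}$, respectively. This is the known factorization of the TC kernel [13], and it reduces the lemma to a comparison of variances.

Each variance at $\lambda$ is at most $(1-\lambda)/(1-\nu)$ times the one at $\nu$. This proves (b). It also proves (a), since $1-\nu^r\le r(1-\nu)$ for $r\ge1$. Each variance at $\nu$ is at most $\lambda^{-(n-1)}$ times the one at $\lambda$, which proves (c).

*SS kernel.* For $\mathbf a\in\mathbb R^n$, integration gives
$$
\mathbf a^\top K_\lambda\mathbf a=\int_0^1f_\lambda(x)^2\,dx,\qquad f_\lambda(x)=\sum_ia_i(\lambda^i-x)_+.\tag{12}
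$$

(a) Write $\lambda=e^{-\beta}$, $\nu=e^{-\gamma}$ and $r=\beta/\gamma$. Substituting $x=e^{-\beta t}$ in (12) yields
$$
\mathbf a^\top K_\lambda\mathbf a=\beta^3\int_0^\infty e^{-3\beta t}b_\beta(t)^2\,dt,\qquad
b_\beta(t)=\sum_{i\le t}a_i\frac{e^{\beta(t-i)}-1}\beta.
$$
The function $b_\beta$ is continuous and vanishes at zero. It satisfies $b_\beta'-\beta b_\beta=\sum_{i\le t}a_i$ almost everywhere. The right side does not depend on $\beta$, so
$$
b_\beta(t)=b_\gamma(t)+(\beta-\gamma)\int_0^te^{\beta(t-t')}b_\gamma(t')\,dt'.
$$
After multiplication by $e^{-3\beta t/2}$, the last term is a convolution with $(\beta-\gamma)e^{-\beta t/2}$, whose $L_1$ norm is $2-2/r$. Young's inequality and $\beta\ge\gamma$ give
$$
\|e^{-3\beta t/2}b_\beta\|_{L_2}\le(3-2/r)\,\|e^{-3\gamma t/2}b_\gamma\|_{L_2}.
$$
The resulting constant is $r^3(3-2/r)^2=\rho(r)$.

(b) The case $\nu=0$ is trivial. If $\lambda>\nu^{3/2}$, part (a) gives a constant at most $\rho(3/2)<10$. Suppose therefore that $\lambda\le\nu^{3/2}$, so that $(\lambda/\nu)^3\le\lambda$.

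For $i\ge0$, let $A_i=\sum_{j\le\min(i,n-1)}a_j$. On $[\nu^{i+1},\nu^i]$, the function $f_\nu$ is affine with slope $-A_i$. The square of an affine function with slope $A$ has integral at least $A^2d^3/12$ over an interval of length $d$. Hence
$$
\mathbf a^\top K_\nu\mathbf a\ge\frac{(1-\nu)^3}{12}\sum_{i\ge0}A_i^2\nu^{3i}.
$$

Summation by parts gives $f_\lambda=\sum_{i\ge0}A_i\phi_i$, where $\phi_i(x)=(\lambda^i-x)_+-(\lambda^{i+1}-x)_+$. Each $\phi_i$ is supported on $[0,\lambda^i]$ and bounded by $\lambda^i(1-\lambda)$. By the triangle and Cauchy–Schwarz inequalities,
$$
\begin{aligned}
\mathbf a^\top K_\lambda\mathbf a
&\le(1-\lambda)^2\Big(\sum_{i\ge0}|A_i|\lambda^{3i/2}\Big)^2\\
&\le\frac{(1-\lambda)^2}{1-(\lambda/\nu)^3}\sum_{i\ge0}A_i^2\nu^{3i}
\le\sum_{i\ge0}A_i^2\nu^{3i}.
\end{aligned}
$$
This proves (b), with constant $12$.

(c) By continuity, assume $\nu<1$. Let $\mathcal F$ be the set of functions on $[0,1]$ with absolutely continuous derivative, $F(0)=F'(0)=0$ and $\|F''\|_{L_2}\le1$. Taylor's formula and (12) give
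$$
(\mathbf a^\top K_\nu\mathbf a)^{1/2}=\sup_{F\in\mathcal F}\sum_ia_iF(\nu^i).\tag{13}
$$
Every $F\in\mathcal F$ satisfies $|F|\le1/\sqrt3$ and $|F'|\le1$.

Put $\theta=\ln\nu/\ln\lambda\in(0,1]$ and $x_0=\lambda^{n-1}$. Given $F\in\mathcal F$, define $H(x)=F(x^\theta)$ on $[x_0,1]$. Then $H(\lambda^i)=F(\nu^i)$ for $i\le n-1$, and
$$
H''(x)=\theta^2x^{2\theta-2}F''(x^\theta)+\theta(\theta-1)x^{\theta-2}F'(x^\theta).
$$
Changing variables to $x^\theta$ bounds the squared $L_2$ norm of the first term by $x_0^{-3}$. That of the second is at most $\frac1{16}\int_{x_0}^1x^{-4}dx\le x_0^{-3}/48$.

Extend $H$ to $[0,x_0]$ by the cubic with zero value and slope at $0$ that matches $h_0=H(x_0)$ and $h_1=H'(x_0)$. Since $|h_0|\le1/\sqrt3$ and $|h_1|\le1/x_0$,
$$
\int_0^{x_0}(H'')^2\,dx=\frac{12h_0^2}{x_0^3}-\frac{12h_0h_1}{x_0^2}+\frac{4h_1^2}{x_0}\le15x_0^{-3}.
$$
Altogether,
$$
\|H''\|_{L_2}^2\le\big(15+(1+48^{-1/2})^2\big)x_0^{-3}\le17x_0^{-3}.
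$$
Applying (13) at $\lambda$ to a multiple of $H$ gives
$$
\sum_ia_iF(\nu^i)\le(17x_0^{-3}\,\mathbf a^\top K_\lambda\mathbf a)^{1/2}.
$$
Taking the supremum over $F$ proves (c). ∎

## Appendix II. Proof of the Lower Bound in Theorem 3

For an integer $k\to\infty$, set
$$
c=1,\qquad P=k^3,\qquad z=e^{-1/(2k^4)},\qquad\lambda=e^{-\theta/k^6}\quad(1\le\theta\le r).
$$
Thus $\theta=1$ corresponds to $\lambda_2$, and $\theta=r$ to $\lambda_1$. Let $n$ be the smallest multiple of $P$ with $\lambda_2^n\le(r-1)k^{-2}$. Since $\lambda_2^P\to1$, we have $k^2\lambda_2^{n-1}\to r-1$. For large $k$, also $n\ge k^6$, so $z^n\le e^{-k^2/2}$. All estimates below are uniform in $\theta$.

*Step 1: the observed quantities.* With the increments $\xi_i$ of Appendix I and congruences modulo $P$, define
$$
X_j=\sum_{i\equiv j}\xi_i\quad(0\le j\le P-2),\qquad
L=\sum_{i\equiv P-1}\xi_i,\qquad
E=\sum_iz^{i+1}\xi_i,
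$$
and let $D=L-E$. Then
$$
g_0=\sum_jX_j+L,\qquad(1-z)\sum_lz^lg_l=g_0-E=\sum_jX_j+D.\tag{14}
$$
The variables $X_0,\dots,X_{P-2},L$ are independent, and $L$ contains $\xi_{n-1}$. Summing geometric series gives
$$
\begin{aligned}
\operatorname{var}X_j&=\frac{\lambda^j(1-\lambda)(1-\lambda^n)}{1-\lambda^P}=\frac{1+O(k^{-2})}P,\\
\operatorname{var}L&=\lambda^{n-1}+O(k^{-3}),\\
\operatorname{var}E&=(\theta+o(1))k^{-2}.
\end{aligned}\tag{15}
$$
The covariances of $E$ with $L$ and with each $X_j$ are nonnegative and at most
$$
(1-\lambda)/(1-z^P)+z^n=O(k^{-5}).\tag{16}
$$

*Step 2: the endpoints are indistinguishable from $(X,D)$.* The quantity $k^2\operatorname{var}L$ tends to $r-1$ at $\theta=1$, and to $0$ at $\theta=r$. By (15) and (16), $k^2\operatorname{var}D\to r$ at both endpoints. Moreover,
$$
\operatorname{var}\mathbb E(D\mid X)=\sum_j\frac{\operatorname{cov}(E,X_j)^2}{\operatorname{var}X_j}=O(k^{-4}).
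$$

At either endpoint, consider the Kullback–Leibler divergence of the distribution of $(X,D)$ from $\mathcal N(0,P^{-1}\mathbb I)\otimes\mathcal N(0,rk^{-2})$. In the chain rule, $X$ contributes $O(Pk^{-4})$. The conditional mean of $D$ contributes $O(k^{-2})$, and its conditional variance contributes $o(1)$. By Pinsker's inequality, the total variation distance between the two endpoint distributions tends to zero.

We can therefore couple $\mathbf g^a$, drawn at $\theta=r$, and $\mathbf g^b$, drawn at $\theta=1$, so that they share $(X,D)$ with probability $1-o(1)$. On that event, $g_0^b-g_0^a=L^b-L^a$. Consequently,
$$
k(g_0^b-g_0^a)\to\mathcal N(0,r-1)\quad\text{in distribution}.\tag{17}
$$

*Step 3: the input.* With $\pi_t$ from (3), take $\sigma=1$ and
$$
u_t=N^{-1/4}\pi_t+Nz^{N-t},\qquad1\le t\le N.
$$
Since $u_1>0$, $\Phi$ has full column rank for $N\ge n$. Let $G_j=\sum_{l\equiv j}g_l$ for $0\le j\le P-1$, and let $\bar G$ be their mean. For $t\ge n$ with $t-1\equiv j$,
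$$
y_t=N^{-1/4}(G_j-\bar G)+Nz^{N-t}\sum_lz^lg_l+v_t.
$$
Because $G_j-G_{j+1}=X_j$ for $j\le P-2$, and by (14), the noise-free part depends only on $(X,D)$.

Keep $k$ fixed and let $N\to\infty$. The first $n-1$ rows of $\Phi$ tend to zero, so $\|\Phi(\mathbf g^a-\mathbf g^b)\|_2\to0$ whenever the two responses share $(X,D)$.

Conversely, the data recover $(X,D)$. Averaging $N^{1/4}y_t$ over each residue class in $n\le t\le N/2$ recovers $G_j-\bar G$, and $y_N/N$ recovers $\sum_lz^lg_l$. Both limits hold in mean square, uniformly in $\theta$.

Choose $N=N(k)$ so large that $\varepsilon\to0$ in Lemma 1, and that $\sum_jX_j$ and $D$ are recovered with mean squared error $o(k^{-2})$. Lemma 1 and (17) then give
$$
\liminf_{k\to\infty}kw_0\ge\tfrac12\mu_{2\delta}\sqrt{r-1}.\tag{18}
$$

*Step 4: the posterior variances.* Fix $\tau>0$. For $\theta\ge1+\tau$, estimate $g_0$ by $\sum_jX_j$. The error is $L$, with variance $o(k^{-2})$.

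For $\theta\le1+\tau$, use $\sum_jX_j+(1-1/r)D$. The error is $L/r+(1-1/r)E$. By (15) and (16), $k^2$ times its variance is at most
$$
\frac{r-1}{r^2}+\frac{(r-1)^2}{r^2}(1+\tau)+o(1)\le\frac{r-1}r+\tau+o(1).
$$
By Step 3, the same bounds hold for estimators computed from $\mathbf y$. Since $\tau$ is arbitrary, $\limsup_kk\sigma_0\le\sqrt{(r-1)/r}$. Together with (18), this yields
$$
\liminf_{k\to\infty}w_0/\sigma_0\ge\tfrac12\mu_{2\delta}\sqrt r.\qquad∎
$$
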